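\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\bts}{\ensuremath{\mathtt{bts}}}
\newcommand{\fc}{\ensuremath{\mathtt{fc}}}
\newcommand{\fus}{\ensuremath{\mathtt{fus}}}
\newcommand{\db}{\mathcal{D}}
\newcommand{\rs}{\mathcal{R}}
\newcommand{\adom}{\mathsf{adom}}
\newcommand{\tw}{\mathsf{tw}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\Sk}{\mathsf{Sk}}
\newcommand{\Ch}{\mathsf{Ch}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\same}{\mathsf{Same}}

\title{Rulesets Whose Skolem Chase Builds No Ladders or Grids\\ on Tree-Like Data Are Finitely Controllable}
\author{Claude}
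\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set of existential rules is \emph{finitely controllable} (\fc) if, over every database, each conjunctive query with a countermodel has a finite one. Ostropolski-Nalewaja and Thomazo recently showed that universal models of finite treewidth do not guarantee this. We ask which structural property of the chase does.

For rules without constants or equality, we prove that every failure of \fc\ shows up on tree-like data in one of two forms. On databases of some fixed treewidth, which may use auxiliary predicates, the Skolem chase with the graphs of its Skolem functions either contains arbitrarily long ladders (half-graphs) or first-order defines arbitrarily large grids. Hence a ruleset is \fc\ whenever these chases are monadically stable for every signature and treewidth bound. We also show that treewidth does suffice when the bound is uniform: a ruleset is \fc\ if it has universal models whose treewidth is bounded in terms of the treewidth of the database.
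\end{abstract}

\section{Introduction}

We connect \emph{finite controllability} of existential rules with two obstructions familiar from model theory and structural graph theory: \emph{orders} and \emph{grids}.

\paragraph{Existential Rules.}
An existential rule requires that, wherever one conjunction of atoms holds, a second one holds too, possibly on additional elements. The basic reasoning task asks whether a database $\db$ and a ruleset $\rs$ entail a conjunctive query $q$. The \emph{chase} repairs violated rules one after another. Its result maps into every model, so it satisfies exactly the entailed queries.

\paragraph{Reasoning in the Finite.}
The chase is usually infinite, whereas the situations being modelled are usually finite. A ruleset is \emph{finitely controllable} (\fc) when this mismatch is harmless, that is, when a query true in all finite models of $\db$ and $\rs$ is always true in all their models. Entailment is then decidable, since proofs and finite countermodels can both be enumerated.

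\paragraph{Classes of Rules and Finite Controllability.}
Two semantic explanations of decidability organise the area~\cite{BLMS}. \emph{Finite unification sets} (\fus) let queries be rewritten into unions of conjunctive queries, and \emph{bounded treewidth sets} (\bts) have tree-like universal models.

\medskip\noindent\textbf{FC and Rewritability.}
Gogacz and Marcinkowski proved \fc\ for sticky rules~\cite{GM17} and for single-head \fus\ rulesets over binary signatures~\cite{GM13}. They conjectured it for all of \fus; see~\cite{LOT} for recent progress.

\medskip\noindent\textbf{FC and the Shape of the Chase.}
Apart from rulesets with finite universal models, the positive results here are syntactic. They cover inclusion dependencies~\cite{Rosati}, guarded rules~\cite{BGO}, rules with a guarded or clique-guarded frontier~\cite{BCS}, and unary negation with equivalence relations~\cite{DK}. The semantic width conditions fail. A transitive relation in which every edge can be prolonged has universal models of finite cliquewidth and is not \fc~\cite{FLOR}. Ostropolski-Nalewaja and Thomazo~\cite{OT} showed that finite treewidth fails as well, using the rules
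\begin{equation}\label{eq:same}
\begin{gathered}
\E(x,y)\to\exists z\,\E(y,z),\qquad \E(x,y)\to\same(y,y),\\
\same(y,y')\wedge\E(x,y)\wedge\E(x',y')\to\same(x,x').
\end{gathered}
\end{equation}

\paragraph{Our Contribution.}
The chase that refutes \fc\ for~\eqref{eq:same} is just a path with loops. The same rules behave quite differently on another tree, made of $n$ paths of length $n$ with a common last vertex. There, $\same$ links the vertices at equal distance from the end, so paths and levels form a \emph{grid}. Transitivity, for its part, turns a path into an \emph{order}.

We prove that every ruleset that is not \fc\ does one of these two things on databases of bounded treewidth (Theorem~\ref{thm:main}). Orders are understood as ladders in a single predicate. Grids are first-order defined, possibly with the help of Skolem functions and auxiliary database predicates. There is no restriction on arity, on the size of heads, or on recursion. To our knowledge, this is the first general criterion for \fc\ in terms of the shape of an infinite chase.

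The underlying construction covers both frontier-guarded rules and single-head binary \fus\ rulesets, which previously had unrelated proofs. It also covers rulesets with unguarded recursion that are neither \bts\ nor \fus\ (Corollary~\ref{cor:eq}). Finally, we show that the implication refuted in~\cite{OT} becomes true if the treewidth of the universal model is bounded in terms of the treewidth of the database (Theorem~\ref{thm:uniform}).

The main proof builds a countermodel on which a free group acts, in the manner of the free extensions of Herwig and Lascar~\cite{HL}. Its central step shows that, in the absence of ladders, the relations of this model are described by cosets of finitely generated subgroups. Otto's acyclic groupoids~\cite{Otto} then supply a finite quotient.

\section{Preliminaries}

\paragraph{Atoms and instances.}
Signatures are finite and predicates have positive arity. An \emph{instance} is a countable set of atoms over constants and nulls, and $\adom(I)$ is its set of terms. A \emph{database} is a finite instance without nulls. A \emph{map} from $I$ to $J$ is a function $h$ on terms with $h(I)\subseteq J$; it may move constants. A \emph{match} of a conjunction of atoms is a map from its set of atoms. Two distinct terms are \emph{adjacent} if they share an atom. This defines the Gaifman graph, to which the words \emph{path}, \emph{clique} and \emph{treewidth} ($\tw$) refer. Every finite clique lies in a bag of any tree decomposition.

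\paragraph{Queries.}
A \emph{conjunctive query} (CQ) is an existentially quantified conjunction of atoms over variables. It is \emph{Boolean} if no variable is free. A UCQ is a finite disjunction of CQs.

\subsection{Existential Rules}

A \emph{rule} has the form $B(\bar x,\bar y)\to\exists\bar z\,H(\bar y,\bar z)$, where the body $B$ and the head $H$ are non-empty conjunctions of atoms without constants or equality. The shared variables $\bar y$ form its \emph{frontier}. It is \emph{Datalog} if $\bar z$ is empty. A \emph{ruleset} $\rs$ is a finite set of rules. A \emph{universal model} of $\db$ and $\rs$ is a model of both that has a map, fixing $\adom(\db)$, into every such model.

\paragraph{Entailment.}
With $\rs$ fixed, we write $I\vdash\varphi(\bar a)$ if every model of $\rs$ containing $I$ satisfies $\varphi(\bar a)$. For UCQs this relation is preserved by maps, and by compactness it is always witnessed by a finite part of $I$. The \emph{closure} $\cl(I)$ is the set of atoms over $\adom(I)$ entailed by $I$. It satisfies all Datalog rules of $\rs$.

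A \emph{countermodel} for $\db$ and a Boolean UCQ $q$ is a model of $\rs$ that contains $\db$ and falsifies $q$. The ruleset is \fc\ if every database and Boolean CQ with a countermodel have a finite one. If $p$ is a surjection onto $\adom(M)$, the \emph{blow-up} $\{P(\bar a)\mid P(p(\bar a))\in M\}$ satisfies the same rules and Boolean UCQs as $M$. So to obtain a finite countermodel, it suffices to find a finite model of $\rs$ that falsifies $q$ and to which $\db$ maps.

\paragraph{The Skolem chase.}
The chase $\Ch(\db)$ is the least instance containing $\db$ with the following property. Whenever the body of a rule $\rho$ has a match sending the frontier to $\bar a$, the instance contains $H(\bar a,\bar z_{\rho,\bar a})$, where $\bar z_{\rho,\bar a}$ are nulls reserved for $(\rho,\bar a)$. It is a universal model, and its restriction to $\adom(\db)$ is $\cl(\db)$.

The \emph{Skolem chase} $\Sk(\db)$ also records the Skolem functions. For every such pair with $\rho$ not Datalog, it has a \emph{birth atom} $\mathsf{Born}_\rho(\bar a,\bar z_{\rho,\bar a})$, whose predicate is used nowhere else.

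\subsection{Ladders and Grids}

\begin{definition}
Let $\mathcal K$ be a class of instances over a common signature.
\begin{itemize}
\item $\mathcal K$ \emph{has long ladders} if there is an atom $\varphi(\bar x,\bar y)$ such that, for every $n$, some $I\in\mathcal K$ has tuples $\bar a_1,\dots,\bar a_n,\bar b_1,\dots,\bar b_n$ with $\varphi(\bar a_i,\bar b_j)\in I\iff i\le j$.
\item $\mathcal K$ \emph{defines large grids} if there are first-order formulas $\psi_1(x,x')$ and $\psi_2(x,x')$ such that, for every $n$, some $I\in\mathcal K$ has terms $e_{ij}$, $1\le i,j\le n$, with
\[
I\models\psi_1(e_{ij},e_{i'j'})\iff i=i',\qquad I\models\psi_2(e_{ij},e_{i'j'})\iff j=j'.
\]
\end{itemize}
\end{definition}

A class is \emph{monadically stable} if no first-order formula has arbitrarily long ladders in it, even after its members are expanded by unary predicates. The notion and its link with grids go back to Baldwin and Shelah~\cite{BS}. Such a class has no long ladders. It defines no large grids either, because marking the terms $e_{ij}$ with $i\le j$ would make a ladder definable.

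\section{The Dichotomy}

\begin{theorem}\label{thm:main}
Let $\rs$ be a ruleset, $\db_0$ a database and $q$ a Boolean UCQ, all over a signature $\Sigma$. Suppose that there is a countermodel but no finite one. Then there are a number $k$ and an extension $\Sigma'$ of $\Sigma$ by at most three predicates such that
\[
\{\Sk(\db)\mid \db\text{ is a database over }\Sigma',\ \tw(\db)\le k,\ \db\nvdash q\}
\]
has long ladders or defines large grids.
\end{theorem}

\begin{corollary}
Suppose that, for every signature and every $k$, the Skolem chases under $\rs$ of the databases of treewidth at most $k$ form a monadically stable class. Then $\rs$ is \fc.
\end{corollary}

Fix $\rs$, $\db_0$, $q$ and $\Sigma$. Instances are over $\Sigma$ unless stated otherwise. Call $I$ \emph{safe} if $I\nvdash q$; an instance that maps to a safe one is safe. A \emph{separation} of $I$ is a pair $(L,L')$ with $L\cup L'=\adom(I)$ such that every atom of $I$ has all its terms in $L$ or all in $L'$. Its \emph{order} is $|L\cap L'|$. Given also an atom $\varphi(\bar x,\bar y)$, the \emph{row} of a tuple $\bar a$ over $L$ is the set of tuples $\bar b$ over $L'$ with $\varphi(\bar a,\bar b)\in\cl(I)$.

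We use the absence of ladders and grids only through three properties.
\begin{description}
\item[(C)] \emph{Clique frontiers.} If $I$ is safe, every match in $\cl(I)$ of the body of a non-Datalog rule sends the frontier to a clique of $I$.
\item[(R)] \emph{Few rows.} For every $k$ there is $r$ such that every atom has at most $r$ distinct rows, in every separation of order at most $k$ of a safe instance of treewidth at most $k$.
\item[(L)] \emph{Short ladders.} For every $k$, the closures of the safe instances of treewidth at most $k$ do not have long ladders.
\end{description}

\begin{lemma}\label{lem:three}
If one of \textup{(C)}, \textup{(R)}, \textup{(L)} fails, then the conclusion of Theorem~\ref{thm:main} holds.
\end{lemma}
\begin{proof}[Proof sketch]
If a frontier contains two non-adjacent terms, we duplicate both, and the resulting nulls form a grid. If a separation has many rows, we duplicate its sides, and rows and copies form a grid. Appendix~\ref{app} gives the complete argument.
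\end{proof}

\begin{proposition}\label{prop:main}
If \textup{(C)}, \textup{(R)} and \textup{(L)} hold and $\db_0$ is safe, then there is a finite countermodel.
\end{proposition}

Two of the properties are automatic for predicates that create no new adjacencies.

\begin{lemma}\label{lem:sparse}
Suppose that, for every $I$, the terms of each $P$-atom of $\cl(I)$ form a clique of $I$. Then \textup{(R)} and \textup{(L)} hold for atoms with predicate $P$.
\end{lemma}
\begin{proof}
Either $\bar a$ is a tuple over $L\cap L'$, or its row consists of tuples over $L\cap L'$. This gives (R). In a ladder of length $2n$, the tuples $\bar a_1,\dots,\bar a_n$ are distinct, and so are $\bar b_{n+1},\dots,\bar b_{2n}$. In each list, some position takes at least $n^{1/\ell}$ values, where $\ell$ is the arity of $P$. Every such value from the first list is equal or adjacent to every such value from the second. Long ladders therefore force large complete bipartite subgraphs, and hence large treewidth.
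\end{proof}

None of the three properties can be dropped from Proposition~\ref{prop:main}.
\begin{itemize}
\item Take $\E(x,y)\to\exists z\,\E(y,z)$, transitivity of $\E$, and $q=\exists x\,\E(x,x)$. Only (L) fails: a row is determined by the terms of $L\cap L'$ that the given term equals, reaches, or is reached from.
\item Take the counterexample of~\cite{OT} and make $\same$ symmetric and transitive. Its infinite countermodel is unaffected. Only (R) fails, since a symmetric transitive relation has no ladder of length two.
\item In the first example, replace each atom $\E(x,y)$ by $\exists p\,(\mathsf{In}(x,p)\wedge\mathsf{Out}(p,y))$. Now $\cl(I)=I$ for all $I$, and only (C) fails.
\end{itemize}

The next three sections prove Proposition~\ref{prop:main}, so we assume its hypotheses. We may take $\db_0$ to be non-empty. Let $w$ bound both $|\adom(\db_0)|$ and the number of variables in a rule.

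\section{Why There Is a Periodic Countermodel}

\paragraph{Skeletons.}
Let $I$ be safe. Put $S_0=I$. Obtain $S_{n+1}$ from $S_n$ by adding, for every match in $\cl(S_n)$ of the body of a non-Datalog rule, a copy of the head with fresh nulls. We call $S=\bigcup_nS_n$ the \emph{skeleton} of $I$.

By induction, $S$ maps into every model of $\rs$ containing $I$, by a map that fixes $\adom(I)$. So $S$ is safe, and by (C) every head is attached along a clique. Any tree decomposition of $I$ therefore extends to one of $S$ by bags of size at most $w$. Moreover, $\cl(S)=\bigcup_n\cl(S_n)$ is a model of $\rs$. On tuples from $I$, it satisfies exactly the CQs that $I$ entails.

Property (R) implies that a tree-like instance can affect its surroundings in only finitely many ways. The proof is a composition argument in the style of Feferman and Vaught~\cite{Mak}.

\begin{lemma}\label{lem:colours}
Let $k$ be a number and $\Phi$ a finite set of CQs containing the disjuncts of $q$. The pairs $(A,\bar a)$, with $A$ an instance and $\bar a$ a tuple of at most $k$ of its terms, have an isomorphism-invariant colouring by finitely many colours such that:
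\begin{enumerate}[label=(\roman*)]
\item The colour determines the length of $\bar a$ and the equalities between its entries.
\item Let $(A,\bar a)$ and $(A',\bar a)$ have the same colour, let $B$ share with $A$ and $A'$ only entries of $\bar a$, and let $A,A',B$ have treewidth at most $k$. If $A\cup B$ is safe, then so is $A'\cup B$, and
\[
A\cup B\vdash\varphi(\bar b)\iff A'\cup B\vdash\varphi(\bar b)
\]
for all $\varphi\in\Phi$ and all tuples $\bar b$ over $\adom(B)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $r$ be given by (R) for $\max(2k,w)$. A \emph{left structure} is a countable $\Sigma$-structure with additional relations $P_{J,i}$. Here $P\in\Sigma$, $J$ is a non-empty proper subset of the positions of $P$, $1\le i\le r$, and $P_{J,i}$ has one argument for each position in $J$. A \emph{right structure} instead has relations $P'_{J,i}$, with one argument for each position outside $J$.

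For disjoint left and right structures $K$ and $K'$, let $K\bowtie K'$ consist of the $\Sigma$-atoms of both and of the following mixed atoms. If $J$ is the set of positions at which a mixed tuple lies in $K$, then $P$ holds of the tuple exactly when, for some $i$, its two parts satisfy $P_{J,i}$ and $P'_{J,i}$.

Let $n$ bound the quantifier ranks of the rules and of the queries in $\Phi$. Colour $(A,\bar a)$ by the set of first-order types of rank $n$ of the pairs $(K,\bar a)$, where $K$ ranges over the left structures containing $A$. There are finitely many colours, and (i) holds.

For (ii), let $S$ be the skeleton of $A\cup B$, and let $M=\cl(S)$. Then $\tw(S)\le\max(2k,w)$. Every clique lies on one side of a separation. Hence the separation $(\adom(A),\adom(B)\cup\bar a)$ extends to a separation $(L,L')$ of $S$ with the same intersection: the nulls of each head go to a side containing its frontier. By (R), we can write $M=K\bowtie K'$ with domains $L$ and $L'\setminus L$. To do so, let $P_{J,i}$ collect the tuples that have the $i$-th row, and let $P'_{J,i}$ be that row restricted to $L'\setminus L$.

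Since the colours agree, some left structure $K_1\supseteq A'$ gives $\bar a$ the same rank-$n$ type as $K$ does. After renaming auxiliary elements, $K_1$ is disjoint from $K'$. Put $M_1=K_1\bowtie K'$. It contains $A'$. It also contains $B$, because the terms of $B$ lie in $\bar a$ or in $K'$, and $K$ and $K_1$ agree on $\bar a$.

Combine Duplicator's winning strategy in the $n$-round Ehrenfeucht--Fra\"iss\'e game on $(K,\bar a)$ and $(K_1,\bar a)$ with the identity on $K'$. This shows that $(M,\bar b)$ and $(M_1,\bar b)$ have the same rank-$n$ type for every $\bar b$ over $\adom(B)$. Thus $M_1$ satisfies $\rs$ and falsifies $q$, so $A'\cup B$ is safe. If $A'\cup B\vdash\varphi(\bar b)$, then $\varphi(\bar b)$ holds in $M_1$ and hence in $M$, so $A\cup B\vdash\varphi(\bar b)$. The converse follows by symmetry.
\end{proof}

\paragraph{The pattern.}
From now on, $S$ is the skeleton of $\db_0$, with a fixed tree decomposition whose bags have size at most $w$. A \emph{bag tuple} is a possibly empty tuple of distinct terms from one bag. Apply Lemma~\ref{lem:colours} with $k=w$, letting $\Phi$ consist of the disjuncts of $q$ and the bodies of the non-Datalog rules, with their frontiers free. For each colour taken by a pair $(S,\bar a)$ with $\bar a$ a bag tuple, choose one bag tuple as its \emph{representative}.

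Choose a finite $X\subseteq S$ that contains $\db_0$, mentions all terms of the representatives, and has the following property. Whenever $S$ entails the body of a non-Datalog rule with the frontier sent into one representative, $X$ contains a corresponding copy of the head. Put $\beta=\adom(X)$.

For each bag tuple $\bar a$ over $\beta$, introduce a letter $e$. We also view $e$ as the partial injection of $\beta$ that sends $\bar a$ to its representative. Let $\Lambda$ be the finite set of these letters.

A \emph{$\Lambda$-tree} is a tree whose edges are directed and labelled by letters. For a $\Lambda$-tree $Y$, define $X[Y]$ by taking a copy $\{y\}\times X$ for each node $y$. For each $e$-edge from $y$ to $y'$, identify $(y,t)$ with $(y',e(t))$ whenever $e(t)$ is defined. Define $S[Y]\supseteq X[Y]$ in the same way.

As $Y$ is a tree and the letters are injective, no two terms of one copy are merged. Subtrees give subinstances, and morphisms of $\Lambda$-trees induce maps. The copies of $\beta$ are the bags of a tree decomposition of $X[Y]$. The copies of the bags of $S$ are the bags of one of $S[Y]$, because gluing takes place along bag tuples.

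Let $F$ be the free group on $\Lambda$, and let $T$ be its Cayley tree, with an $e$-edge from $g$ to $ge$. Put $V=X[T]$. The group $F$ acts on $V$ by left multiplication.

\begin{lemma}\label{lem:periodic}
$V$ is safe, and $\cl(V)$ is a model of $\rs$ that falsifies $q$.
\end{lemma}
\begin{proof}
We claim that $S[T]$ is safe and that, for $\varphi\in\Phi$ and $g\in F$, it entails $\varphi$ of the copy at $g$ of a tuple $\bar b$ only if $S\vdash\varphi(\bar b)$. By compactness, it suffices to prove this for $S[Y]$, where $Y$ is a finite subtree containing $g$. We use induction on $Y$; the case of a single node is clear.

Let $y\ne g$ be a leaf with neighbour $y'$. Let $A$ be the copy of $S$ at $y$, and let $B=S[Y-y]$. The edge identifies a bag tuple of $A$ with a bag tuple $\bar c$ of the copy at $y'$, and these have the same colour. Let $A'$ be a new copy of $S$ whose own tuple $\bar c$ is glued there instead. Then $A'\cup B$ maps onto $B$, fixing $B$. It is therefore safe, and entails the same CQs as $B$ on tuples of $B$. Lemma~\ref{lem:colours} transfers safety and the entailments from $\Phi$ to $A\cup B=S[Y]$. This proves the claim.

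In particular $V$ is safe, so $\cl(V)$ falsifies $q$. Consider a match in $\cl(V)$ of the body of a non-Datalog rule. By (C), the frontier goes to a clique of $V$, and hence into one bag of $S[T]$. Terms outside $\beta$ are never merged. So the image of the frontier is listed by the copy, at some $g$, of a bag tuple over $\beta$. If $e$ is the letter of that tuple, the same terms form the copy at $ge$ of a representative. By the claim, $S$ entails the body at that representative. The copy of $X$ at $ge$ therefore contains the required head.
\end{proof}

Let $N$ be the blow-up of $\cl(V)$ along the quotient function $F\times\beta\to\adom(V)$. It is an $F$-invariant model of $\rs$ that falsifies $q$, and $\db_0$ maps to it.

\section{Why Its Relations Are Built from Cosets}

An atom of $N$ may connect points arbitrarily far apart in $T$, so a quotient of large girth need not be a model. We need a finite description of these long-range atoms.

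Fix a predicate $P$ of arity $\ell$ and terms $t_1,\dots,t_\ell\in\beta$, and put
\[
Z=\{(g_1,\dots,g_\ell)\in F^\ell\mid P((g_1,t_1),\dots,(g_\ell,t_\ell))\in N\}.
\]
This set is invariant under left multiplication.

A \emph{marked tree} is a finite $\Lambda$-tree $Y$ with nodes $y_1,\dots,y_\ell$, not necessarily distinct. Let $Y^+$ be obtained by attaching a copy of $T$, by its identity, to every node. We say that $Y$ is \emph{accepted} if $X[Y^+]\vdash P((y_1,t_1),\dots,(y_\ell,t_\ell))$.

Every node of $T$ or $Y^+$ has incoming and outgoing edges with all labels. A morphism into either of them thus extends from a subtree to any $\Lambda$-tree containing that subtree. Consequently $X[Y^+]$ maps to $V$ and is safe, and:
\begin{enumerate}[label=(A\arabic*)]
\item Acceptance is unchanged when $Y$ is replaced by a subtree containing the marks.
\item Every morphism from an accepted tree to $T$ sends the marks to a tuple of $Z$. Conversely, a finite subtree of $T$ marked by a tuple of $Z$ is accepted.
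\end{enumerate}

We abbreviate a path whose inner nodes are unmarked and of degree two by a single edge, labelled by a non-empty word over $\Lambda\cup\Lambda^{-1}$. Here $e^{-1}$ stands for an $e$-edge traversed backwards, and words need not be reduced. Write $u\approx u'$ if exchanging the labels $u$ and $u'$ on such an edge never changes acceptance.

\begin{lemma}\label{lem:monoid}
The relation $\approx$ is a congruence of finite index on non-empty words, and $u\approx u'$ implies $u^{-1}\approx u'^{-1}$.
\end{lemma}
\begin{proof}
Subdividing and reversing edges gives compatibility with concatenation and inversion. Let $A_u$ be the instance obtained by gluing copies of $X$ along the path $u$, with a copy of $T$ attached to each inner node. Let $\bar a_u$ list the terms $(y,t)$, for $y$ an end of the path and $t\in\beta$.

If $Y$ has an edge labelled $u$, then $X[Y^+]=A_u\cup B$. Here $B$ consists of the copies of $X$ at the two ends and at all nodes not used by $A_u$. It contains the marked terms, and shares only entries of $\bar a_u$ with $A_u$. It depends on $u$ only through the equalities in $\bar a_u$. Apply Lemma~\ref{lem:colours} with $k=2|\beta|$ and with $P(x_1,\dots,x_\ell)\in\Phi$. If $(A_u,\bar a_u)$ and $(A_{u'},\bar a_{u'})$ have the same colour, then $u\approx u'$.
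\end{proof}

The next lemma is the only use of (L). It says that whatever can be pumped forwards can also be pumped backwards.

\begin{lemma}\label{lem:reverse}
Split the $\ell$ positions into two groups, and let $v\in F$. If $(\bar g,v^n\bar h)\in Z$ for all $n\ge0$, then $(\bar g,v^n\bar h)\in Z$ for all $n\in\mathbb Z$.
\end{lemma}
\begin{proof}
By left invariance, we may assume that both groups are non-empty and, after conjugating, that $v$ is a non-empty cyclically reduced word. The powers of $v$ then lie in order on a line in $T$. Choose $m$ so that, for each entry of $\bar g$ and $\bar h$, the nearest point of this line lies between $v^{-m}$ and $v^m$.

Let $Y_1$ be the subtree of $T$ spanned by $\bar g$ and $v^m$, and let $Y_2$ be the one spanned by $v^{-m}$ and $\bar h$. Let $Y\langle u\rangle$ be their disjoint union, marked by $\bar g$ and $\bar h$, with an edge labelled $u$ from $v^m\in Y_1$ to $v^{-m}\in Y_2$. For $j\ge1$, the tree $Y\langle v^j\rangle$ embeds in $T$ with marks $(\bar g,v^{2m+j}\bar h)$. It is therefore accepted, by (A2).

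By Lemma~\ref{lem:monoid}, some power $f=v^p$ with $p\ge1$ satisfies $ff\approx f$, and hence $f^{-1}f^{-1}\approx f^{-1}$. Fix $s\ge0$. Build a tree $Y$ with nodes $z_1,\dots,z_n$ and an edge labelled $f$ from each $z_i$ to $z_{i+1}$. For each $i$, add a copy of $Y_1$ with an edge labelled $v^sf$ from its node $v^m$ to $z_i$. Add also a copy of $Y_2$ with an edge labelled $f$ from $z_i$ to its node $v^{-m}$.

Let $\bar a_i$ and $\bar b_i$ be the marked terms of these two copies in $X[Y^+]$. By (A1), the atom $P(\bar a_i,\bar b_j)$ belongs to $\cl(X[Y^+])$ exactly when
\[
Y\langle v^s\cdot f\cdot f^{\,j-i}\cdot f\rangle
\]
is accepted, where the word is read without cancellation. This holds whenever $i\le j$.

The instance $X[Y^+]$ is safe and has treewidth below $|\beta|$, whatever $n$ is. By (L), for large $n$ the atom must also hold for some $i>j$. So $Y\langle v^s\cdot f\cdot f^{-d}\cdot f\rangle$ is accepted for some $d\ge1$. Since $f^{-1}f^{-1}\approx f^{-1}$, it is accepted for all $d\ge1$. Mapping it to $T$ gives $(\bar g,v^{2m+s+p(2-d)}\bar h)\in Z$. As $s\ge0$ and $d\ge1$ vary, this exponent takes every integer value.
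\end{proof}

A \emph{coset} will mean a set $Hc$, with $c\in F$ and $H$ a finitely generated subgroup of $F$. Singletons are cosets. A \emph{diagram} is a finite tree with $\ell$ marks whose edges are directed and labelled by cosets. A \emph{solution} assigns an element $\gamma(y)\in F$ to each node so that $\gamma(y')\in\gamma(y)C$ for every edge from $y$ to $y'$ labelled $C$.

\begin{proposition}\label{prop:cosets}
There is a finite set of diagrams such that $Z$ consists exactly of the values of their solutions at the marks.
\end{proposition}

The proof replaces iteration by a generated subgroup, an operation that Pin and Reutenauer~\cite{PR} used to describe profinite closures. In spirit, the statement resembles the sparse encodings of stable graph classes in~\cite{NOPRS}.

\begin{proof}
Let $\mathbb M$ be the finite monoid of $\approx$-classes with an identity adjoined. View it as an automaton in which words act by right multiplication. Call two states \emph{linked} if each is reachable from the other. For linked $s,s'$, fix a word $c(s,s')$ leading from $s$ to $s'$, empty if $s=s'$. Let $H_s\le F$ be generated by the \emph{loops} at $s$, that is, the words leading from $s$ to $s$.

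If $u$ leads from $s$ to a linked state $s'$, then $u\,c(s',s)$ and $c(s,s')c(s',s)$ are loops, so $u\in H_s\,c(s,s')$. In particular, $H_s$ contains the elements $c(s,s')\,e\,c(s,s'e)^{-1}$, where $e\in\Lambda\cup\Lambda^{-1}$ and both $s'$ and $s'e$ are linked to $s$. Every loop is a telescoping product of these, so $H_s$ is finitely generated.

Let $\bar g\in Z$. The subtree of $T$ that it spans is accepted, and can be written with at most $2\ell$ word-labelled edges, directed away from a root. Run each label $u$ from the identity of $\mathbb M$, and factor it as $u_0e_1u_1\cdots e_du_d$. Here $u_i$ leads from a state $s_i$ to a linked state $s_i'$, and each letter $e_i$ leaves a class of linked states. Then $d<|\mathbb M|$ and
\[
u\in H_{s_0}c(s_0,s_0')\cdot\{e_1\}\cdot H_{s_1}c(s_1,s_1')\cdots\{e_d\}\cdot H_{s_d}c(s_d,s_d').
\]
Replace the edge by a path labelled by these cosets. The resulting diagram has a solution with value $\bar g$, and only finitely many diagrams arise in this way.

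It remains to show that every solution of such a diagram has its value in $Z$. Write each element of a subgroup $H_s$ used by the solution as $v_1^{n_1}\cdots v_p^{n_p}$, with loops $v_i$ at $s$ and integers $n_i$. Keep the value of the root fixed, and treat all the exponents as independent variables.

When all exponents are non-negative, the word replacing an original label $u$ leads from the identity to the same state as $u$. It is thus $\approx$-equivalent to $u$. The relabelled tree is accepted, and the marks take a value in $Z$ by (A2).

When only one exponent $n$ varies, the marks take values of the form $(\bar g',gv^n\bar h)$, where the second group consists of the marks below the edge in question. By left invariance and Lemma~\ref{lem:reverse}, membership in $Z$ extends from all $n\ge0$ to all integers $n$. Releasing the exponents one at a time finishes the proof.
\end{proof}

\section{Why It Has a Finite Quotient}

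We use two known results. Let $\Omega\to\Gamma$ be a covering of finite directed multigraphs. For a set $\alpha$ of edges of $\Gamma$ and a vertex $y$ of $\Omega$, the \emph{component} $\alpha[y]$ is the set of vertices reachable from $y$ along edges lying over $\alpha$, ignoring directions. A \emph{coset cycle} of length $n\ge2$ is a cyclic sequence $(y_i,\alpha_i)_{i\in\mathbb Z_n}$ such that, for all $i$,
\[
y_{i+1}\in\alpha_i[y_i]\qquad\text{and}\qquad(\alpha_{i-1}\cap\alpha_i)[y_i]\ \cap\ (\alpha_i\cap\alpha_{i+1})[y_{i+1}]=\emptyset.
\]

\begin{fact}[{Otto~\cite[Theorem 9.4]{Otto}}]\label{fact:otto}
For every $\nu\ge2$, every finite connected directed multigraph $\Gamma$ has a finite connected covering with no coset cycle of length at most $\nu$.
\end{fact}

In Otto's terminology, the covering is a connected component of the Cayley graph of a finite $\nu$-acyclic groupoid over $\Gamma$.

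\begin{fact}[Duchet, Flament, Slater; see~\cite{Flament,Slater}]\label{fact:tree}
Let $\mathcal F$ be a family of non-empty subsets of a finite set. Suppose that every pairwise intersecting subfamily has a common point, and that the intersection graph of $\mathcal F$ has no induced cycle of length at least four. Then there is a tree on that set in which every member of $\mathcal F$ is connected.
\end{fact}

Together they give the following lifting property. Auinger, Bitterlich and Otto~\cite{ABO} draw closely related consequences from Otto's construction; we prove the form we need.

\begin{lemma}\label{lem:lift}
Let $\mathcal C$ be a finite set of cosets and $m$ a number. There are a finite set $\Omega$ with a right action of $F$ and an equivariant surjection $\pi\colon F\to\Omega$ with the following property. For every $\Omega_0\subseteq\Omega$ of size at most $m$, there is $\sigma\colon\Omega\to F$ with $\pi\sigma=\mathrm{id}$ such that
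\[
y'\in yC\ \Longrightarrow\ \sigma(y')\in\sigma(y)C\qquad\text{for all }y,y'\in\Omega_0\text{ and }C\in\mathcal C.
\]
\end{lemma}
\begin{proof}
We first describe cosets by sets of edges, following Stallings~\cite{Stallings}. For $C=Hc$, take one loop for each generator of $H$ at a vertex $o_C$, add a path labelled $c$ to a vertex $o'_C$, and fold. In the resulting finite graph $\Theta_C$, each letter acts as a partial injection, and the walks from $o_C$ to $o_C'$ represent exactly the elements of $C$. Extend these partial injections to permutations, so that $F$ acts on the vertices of $\Theta_C$.

Let $Q$ be a finite quotient of $F$ through which all these actions factor, and let $\Gamma$ be its Cayley graph. For $x\in Q$, let $\alpha(x,C)$ contain the $e$-edge leaving $xg$ whenever $\Theta_C$ has an $e$-edge leaving $o_Cg$. A word read from $x$ stays within $\alpha(x,C)$ exactly when it labels a walk of $\Theta_C$ from $o_C$.

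Let $\Omega\to\Gamma$ be given by Fact~\ref{fact:otto} for $\nu=\max(3,m|\mathcal C|)$. The group $F$ acts on $\Omega$ by following labelled edges. Put $\pi(g)=y_*g$, for a fixed vertex $y_*$ over the identity. Given $\Omega_0$, let $\mathcal F$ consist of the components $\alpha(x,C)[y]$, where $C\in\mathcal C$ and $y\in\Omega_0$ lies over $x$.

There is no coset cycle of length two, so
\begin{equation}\label{eq:meet}
\alpha[y]\cap\alpha'[y]=(\alpha\cap\alpha')[y].
\end{equation}
Furthermore, for $3\le n\le\nu$ there is no cyclic sequence of $n$ components in which any two consecutive ones meet and no three consecutive ones do. Indeed, points chosen in the consecutive intersections would form a coset cycle. For $n\ge4$, this excludes induced cycles in the intersection graph of $\mathcal F$. For $n=3$, it says that three pairwise intersecting components have a common point. By~\eqref{eq:meet}, non-empty intersections of components are components, so induction extends this to any finite number of them. Fact~\ref{fact:tree} now gives a tree $\tau$ on the vertices of $\Omega$ in which every member of $\mathcal F$ is connected.

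For each edge $\{y,y'\}$ of $\tau$, there is by~\eqref{eq:meet} a least $\alpha$ with $y'\in\alpha[y]$. Choose a walk from $y$ to $y'$ over this $\alpha$, and let $u$ be its label. Define $\sigma$ by $\sigma(y_*)=1$ and by $\sigma(y')=\sigma(y)u$ along the edges of $\tau$. Then $\pi\sigma=\mathrm{id}$.

Suppose that $y\in\Omega_0$ lies over $x$, and that $y'=yg$ with $g\in C$. Then $y'\in\alpha(x,C)[y]$. The $\tau$-path from $y$ to $y'$ stays in this component, so all the walks chosen along it lie over $\alpha(x,C)$. Their concatenated label $u$ represents $\sigma(y)^{-1}\sigma(y')$ and labels a walk of $\Theta_C$ from $o_C$. Since $yu=yg$, the elements $u$ and $g$ agree in $Q$. The walk therefore ends at $o_Cg=o'_C$, which gives $u\in C$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Apply Proposition~\ref{prop:cosets} to each of the finitely many choices of $P$ and $t_1,\dots,t_\ell$. Let $\mathcal C$ collect the labels of all the diagrams. Let $m$ be the largest number of nodes of a diagram, multiplied by the largest number of atoms in a rule body or a disjunct of $q$. Take $\Omega$ and $\pi$ from Lemma~\ref{lem:lift}. Let $M$ be the image of $N$ under the projection $(g,t)\mapsto(\pi(g),t)$. It is finite, and $\db_0$ maps to it.

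Let $h$ be a match in $M$ of a rule body or of a disjunct of $q$. For each atom in its image, choose a preimage in $N$ and a solution $\gamma$ of a diagram witnessing that preimage. The functions $\pi\gamma$ take at most $m$ values altogether; let $\sigma$ be given by Lemma~\ref{lem:lift} for this set. Each $\sigma\pi\gamma$ is again a solution of its diagram, and so again describes an atom of $N$. Composing $h$ with $(y,t)\mapsto(\sigma(y),t)$ therefore gives a match in $N$ that projects to $h$.

As $N$ falsifies $q$, so does $M$. If $h$ matches a rule body, its lift extends to the head in $N$, and projecting gives an extension of $h$ to the head in $M$. Hence $M$ satisfies $\rs$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The database $\db_0$ is safe and there is no finite countermodel. By Proposition~\ref{prop:main}, one of (C), (R), (L) fails, and Lemma~\ref{lem:three} applies.
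\end{proof}

\section{Finitely Controllable Classes}

\subsection{Uniformly Bounded Treewidth}

Call $\rs$ \emph{uniformly \bts} if, for some function $f$, every database $\db$ has a universal model of treewidth at most $f(\tw(\db))$. These models are arbitrary, and the Skolem chase of such a ruleset may well define grids. We show that an equivalent ruleset avoids them.

A rule is \emph{clique-guarded} if its frontier is a clique of its body. A class of graphs is \emph{nowhere dense} if for every $d$ there is $s$ such that no member contains a subdivision of $K_{s,s}$ whose paths have length at most $d$.

\begin{theorem}\label{thm:uniform}
The following are equivalent, and each implies that $\rs$ is \fc.
\begin{enumerate}[label=(\alph*)]
\item $\rs$ is uniformly \bts.
\item For every $k$, the databases of treewidth at most $k$ have universal models whose Gaifman graphs form a nowhere dense class.
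\item $\rs$ is logically equivalent to a finite set of clique-guarded rules.
\end{enumerate}
\end{theorem}

The proof specialises rule heads, as is done in preservation theorems for frontier-guarded rules~\cite{BBC,ZZJ}.

\begin{proof}
Clique-guarded rules attach their heads along cliques, so (c) implies (a). They never make two existing terms adjacent. Hence they satisfy (C), and also (R) and (L) by Lemma~\ref{lem:sparse}. Thus (c) implies \fc, as is also known from~\cite{BCS}. A subdivision of $K_{s,s}$ has treewidth at least $s$, so (a) implies (b).

Assume (b). As long as possible, replace an existential variable of a rule by one of its body variables, provided that $\rs$ entails the resulting rule. This process terminates with an equivalent ruleset, which we again call $\rs$. Viewing a body $B$ as a database, we now have:
\begin{quote}
$(*)$\quad A match of the head in $\Ch(B)$ that fixes the frontier sends every existential variable to a null.
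\end{quote}
Call a path in a head \emph{bad} if its inner vertices are existential and its ends are distinct frontier variables that are not adjacent in the body. If there is no bad path, split each head into its classes of atoms connected through existential variables. The resulting rules are clique-guarded, which gives (c). Otherwise, let $d$ be the least length of a bad path.

\emph{Claim. In any $\Ch(\db)$, a null reaches at most $w^d$ constants by paths of length less than $d$ whose other vertices are nulls.} Here $w\ge2$ bounds the number of variables in a rule.

For $d=1$ there is nothing to prove. For $d\ge2$, no rule application makes two existing terms adjacent. So every edge involving a null comes from the application that created its younger end. Number the applications in order, give each null the number of its application, and give constants the number $0$.

Take a shortest path of the stated kind from a null to a constant. Suppose that the numbers increase somewhere along it. The last increase starts a subpath whose inner vertices come from one application and whose two ends are older. This subpath is the image of a path in that head with existential inner vertices. It is too short to be bad, so its ends are adjacent. This yields a shorter path, which is impossible. Hence the numbers never increase, and every step stays within the head that created the current null. The claim follows.

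Let the rule $B\to\exists\bar z\,H$ have a bad path of length $d$, with ends $a$ and $b$. Form $\db_n$ from $B$ by replacing $a$ with copies $a_1,\dots,a_n$ and $b$ with copies $b_1,\dots,b_n$, copying their atoms accordingly. As $a$ and $b$ are not adjacent, $\tw(\db_n)\le w$. Let $U_n$ be the universal model given by (b), and let $g\colon U_n\to\Ch(\db_n)$ be a map fixing $\adom(\db_n)$.

For all $i,j$, the match of $B$ using $a_i$ and $b_j$ extends to $H$ in $U_n$. The image of the bad path contains a path $p_{ij}$ from $a_i$ to $b_j$ of length at most $d$. The map $g$ sends its inner vertices to nulls. Otherwise, composing with a map $\Ch(\db_n)\to\Ch(B)$ that merges the copies would contradict $(*)$. By the claim, each term of $U_n$ is an inner vertex of at most $w^{2d}$ of these paths.

Consequently at most $n^2dw^{2d}$ pairs of paths share an inner vertex. Choose $s$ of the $a_i$ and $s$ of the $b_j$ uniformly at random. Two distinct paths are both selected with probability at most $(s/n)^3$. For large $n$, some choice therefore selects internally disjoint paths, which form a subdivision of $K_{s,s}$. As $s$ was arbitrary, this contradicts (b).
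\end{proof}

\subsection{Beyond Bounded Treewidth}

Proposition~\ref{prop:main} also applies to dense chases. Single out binary predicates $\sim_1,\dots,\sim_m$, and call all other predicates \emph{ordinary}.

\begin{corollary}\label{cor:eq}
A ruleset is \fc\ if it consists of:
\begin{enumerate}[label=(\roman*)]
\item the symmetry and transitivity rules for every $\sim_i$;
\item any Datalog rules with head $x\sim_iy$ whose bodies use only ordinary predicates and $\sim_j$ with $j<i$;
\item any rules, over all predicates, in which every two distinct frontier variables share an ordinary body atom.
\end{enumerate}
\end{corollary}
\begin{proof}
In the chase of $I$, let $I'$ consist of $I$ and the atoms produced by rules of kind (iii). It contains all ordinary atoms, and is built by attaching heads along cliques. So it adds no adjacency between terms of $I$, and every separation of $I$ extends to one of $I'$ with the same intersection. This gives (C), and Lemma~\ref{lem:sparse} handles the ordinary predicates.

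No $\sim_i$ has a ladder of length two. Moreover, $\sim_i$ is the symmetric transitive closure of a relation that is first-order definable from $I'$ and the earlier $\sim_j$. It is therefore defined in $I'$ by a fixed formula of monadic second-order logic. By the composition theorem for that logic~\cite{Mak}, the row of a term depends only on the type, of a fixed rank, of its side of $I'$, with the term and the separator named. This gives (R).
\end{proof}

Similarly, suppose that $\rs$ is \fus\ and that its non-Datalog rules have at most one frontier variable. Then (C) is trivial and $\cl(I)$ is first-order definable in $I$. Composition gives (R), and the stability of classes of bounded treewidth~\cite{AA} gives (L). This recovers the theorem of~\cite{GM13}.

\section{Conclusion}

A single chase can be a path and still admit no finite countermodel. Considering all databases of bounded treewidth together exposes the cause: their Skolem chases must then contain long ladders or define large grids. Transitivity illustrates the first alternative, and the rules of~\cite{OT} illustrate the second.

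Our criterion is sufficient but not necessary; transitivity alone has long ladders and is \fc. It also does not settle the question about local rulesets raised in~\cite{OT}, since those may violate (C). We leave open whether monadically stable universal models, in place of Skolem chases, already suffice for \fc. Theorem~\ref{thm:uniform} confirms this in the nowhere dense case.

\section{AI Use Disclaimer}

This paper, including its proofs, was produced by a language model.

\appendix
\section{Full Proofs}\label{app}

\subsection{The Proof of Lemma~\ref{lem:three}}

\begin{proof}
A match, a finite list of distinct rows, or a ladder is witnessed by finitely many atoms that belong to $\cl(I)$ and finitely many that do not. By compactness and monotonicity, it is already present for a finite part of $I$. We may therefore work with safe databases. If (L) fails we are done, since $\cl(\db)$ is the restriction of $\Sk(\db)$ to $\adom(\db)$.

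\emph{Suppose that \textup{(C)} fails.} Then some match in $\cl(\db)$ of the body of a non-Datalog rule $\rho$ sends frontier variables $y,y'$ to distinct terms $a,b$ that are not adjacent in $\db$. Form $\db_n$ by replacing $a$ with copies $a_1,\dots,a_n$ and $b$ with copies $b_1,\dots,b_n$. It maps to $\db$, so it is safe, and its treewidth is at most $|\adom(\db)|$.

For all $i,j$, substituting $a_i$ for $a$ and $b_j$ for $b$ maps $\db$ to $\db_n$, and so transports the match to $\Sk(\db_n)$. Let $e_{ij}$ be the first null created for the transported match. Let $\psi_1(x,x')$ say that the $\mathsf{Born}_\rho$-atoms whose first created nulls are $x$ and $x'$ agree at the position of $y$. Define $\psi_2$ likewise with $y'$. These formulas define a grid on the $e_{ij}$.

\emph{Suppose that \textup{(R)} fails for $k$.} There are finitely many atoms up to renaming, so a single atom $\varphi(\bar x,\bar y)$ has unboundedly many rows. Both $\bar x$ and $\bar y$ are then non-empty. Given $n$, take a safe database $\db$ of treewidth at most $k$, a separation $(L,L')$ of order at most $k$, and tuples $\bar a_1,\dots,\bar a_n$ with distinct rows.

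Build $\db^*$ from the following copies, which share $L\cap L'$ and are otherwise disjoint. The predicates $\mathsf{Row}$, $\mathsf{Hub}$, $\mathsf{Col}$ and the constants $e_{ij}$, $h_j$ are new.
\begin{itemize}
\item For all $i,j\le n$, take a copy of the restriction of $\db$ to $L$. Add $\mathsf{Row}(e_{ij},\bar a_{ij})$ and $\mathsf{Hub}(e_{ij},h_j)$, where $\bar a_{ij}$ is the tuple $\bar a_i$ in this copy.
\item For every tuple $\bar b$ over $L'$ of length $|\bar y|$, take a copy of the restriction of $\db$ to $L'$. Add $\mathsf{Col}(\bar b^*)$, where $\bar b^*$ is the tuple $\bar b$ in this copy.
\end{itemize}

To decompose $\db^*$, add to every bag of a copy the set $L\cap L'$ and the terms of that copy's new atoms. Attach the copies with index $j$ to a bag $(L\cap L')\cup\{h_j\}$. Attach these bags and the remaining copies to a bag $L\cap L'$. The width is bounded independently of $n$.

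The $\Sigma$-part of $\db^*$ maps to $\db$, and the new predicates occur in neither $\rs$ nor $q$. So $\db^*$ is safe. Conversely, any copy of the first kind together with any copy of the second forms a copy of $\db$. Hence
\[
\varphi(\bar a_{ij},\bar b^*)\in\Sk(\db^*)\iff\varphi(\bar a_i,\bar b)\in\cl(\db).
\]
It follows that the formulas
\begin{align*}
\psi_1(z,z')&=\exists\bar x\,\bar x'\,\big(\mathsf{Row}(z,\bar x)\wedge\mathsf{Row}(z',\bar x')\wedge\forall\bar y\,(\mathsf{Col}(\bar y)\to(\varphi(\bar x,\bar y)\leftrightarrow\varphi(\bar x',\bar y)))\big),\\
\psi_2(z,z')&=\exists h\,\big(\mathsf{Hub}(z,h)\wedge\mathsf{Hub}(z',h)\big)
\end{align*}
define a grid on the $e_{ij}$ in $\Sk(\db^*)$.
\end{proof}

\end{document}
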